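\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\bar\gamma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Sharp limits on extrapolation in the two-step inertial Bregman alternating structure-adapted proximal gradient descent algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
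Guo and Zhao proved that their monotone two-step inertial Bregman algorithm converges on Kurdyka--{\L}ojasiewicz (K{\L}) problems when the extrapolation parameters satisfy $\sup\alpha_k+\sup\beta_k<1$. We show that this bound is sharp under their standing assumptions. For every constant nonnegative pair with $\alpha+\beta\ge1$ there are a convex semialgebraic objective, semialgebraic kernels and an initial point for which the iterates do not converge. The same happens for the FISTA-type rule proposed with the algorithm: every extrapolation passes the monotonicity test, and the cluster set is a circle. We also find how much regularity restores convergence. Suppose that $1-\alpha_k-\beta_k\asymp k^{-\tau}$ with $0<\tau\le1$ and that $\liminf k(1-\alpha_k-\beta_k)>2$. Then a desingularizing function $Ct^\theta$ guarantees convergence of the iterates if and only if $\theta>\tau/(1+2\tau)$. For the FISTA-type rule the threshold is $1/3$, even among convex semialgebraic problems.
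\vskip 0.4cm
\noindent{\bf Key words}: Extrapolation; Bregman distance; Kurdyka--{\L}ojasiewicz exponent; Convergence of iterates; Counterexample.

\section{Introduction}
This paper concerns the iterates of inertial methods for the problem
\begin{equation}\label{P}
\min_{x\in\R^{n_1},\,y\in\R^{n_2}}L(x,y)=f(x)+Q(x,y)+g(y),
\end{equation}
with smooth terms $f,g$ and a possibly nonsmooth coupling term $Q$. The alternating structure-adapted proximal gradient descent (ASAP) algorithm of Nikolova and Tan \cite{NT} updates the two blocks in turn, linearizing $f$ and $g$ and keeping $Q$.

Such a method can be accelerated without losing monotonicity, by trying an extrapolated point and keeping it only if the objective does not increase. Li et al.\ \cite{LZLV} analyzed the one-block method of this kind (APGnc) with the parameter $k/(k+3)$. They proved that cluster points are critical and obtained rates for the objective values. Yang and Xu \cite{YX} added the same test to ASAP. Guo and Zhao \cite{GZ} then introduced Bregman distances and a second inertial term. With $z_k=(x_k,y_k)$, $\omega_k=(\hat x_k,\hat y_k)$ and $z_{-1}=z_0=\omega_0$, their algorithm (TiBASAP) is
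\begin{equation}\label{alg}
\begin{cases}
(u_k,v_k)=z_k+\alpha_k(z_k-z_{k-1})+\beta_k(z_{k-1}-z_{k-2}),&k\ge1,\\
\omega_k=(u_k,v_k)\ \text{ if }L(u_k,v_k)\le L(z_k),\qquad\omega_k=z_k\ \text{ otherwise},&k\ge1,\\
x_{k+1}\in\arg\min_x\{Q(x,\hat y_k)+\langle\nabla f(\hat x_k),x\rangle+D_{\phi_1}(x,\hat x_k)\},&k\ge0,\\
y_{k+1}\in\arg\min_y\{Q(x_{k+1},y)+\langle\nabla g(\hat y_k),y\rangle+D_{\phi_2}(y,\hat y_k)\},&k\ge0,
\end{cases}
\end{equation}
where $D_\phi(x,\hat x)=\phi(x)-\phi(\hat x)-\langle\nabla\phi(\hat x),x-\hat x\rangle$. We have shifted the index of $\alpha_k,\beta_k$ by one, which affects none of our hypotheses.

By \cite[Theorem 3.1]{GZ}, $\{z_k\}$ converges when $L$ is a K{\L} function and $\sup\alpha_k+\sup\beta_k<1$. The recent monotone inertial method of Yang \cite{Y} likewise needs its parameters to be eventually bounded by a constant below one. However, two rules that appear in \cite{GZ} violate the bound. One is the FISTA-type rule
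\begin{equation}\label{fista}
\alpha_k=\beta_k=\frac{t_{k-1}-1}{2t_k},\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad t_0=1.
\end{equation}
The other is $\alpha_k=\beta_k=\frac{k-1}{k+2}$, for which convergence is observed in the experiments of \cite{GZ}. The monotonicity test makes the descent estimates independent of the parameters. It is therefore natural to ask whether the bound is needed at all.

Neither the known positive results nor the known counterexamples answer this question. For convex problems, Jang and Ryu \cite{JR} and Bo\c t et al.\ \cite{BFN} proved that the iterates of the Euclidean Nesterov method converge. Morteza \cite{M} constructed smooth convex functions on which the Nesterov flow with damping parameter below $3$ moves back and forth along a segment. Bolte and Pauwels \cite{BP} gave smooth convex counterexamples for exact line search and Bregman descent. Tao \cite{T} realized a prescribed spiral as an orbit of a variable-smoothing splitting method. These examples are built by infinitely many perturbations or by interpolation of infinite data, and they concern other methods.

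In this paper we prove the following, under the standing assumptions of \cite{GZ}.
\begin{itemize}
\item[(i)] For constant parameters with $\alpha+\beta=1$, and for rule \eqref{fista}, the iterates can accumulate on a whole circle. The objective is an explicit convex semialgebraic function with desingularizing function $Ct^{1/3}$, and the kernels are semialgebraic and $C^2$ (Theorem \ref{th:circle}).
\item[(ii)] If $1-\alpha_k-\beta_k\asymp k^{-\tau}$ with $0<\tau\le1$, and $\liminf k(1-\alpha_k-\beta_k)>2$, then the desingularizing function $Ct^\theta$ guarantees convergence exactly when $\theta>\tau/(1+2\tau)$ (Theorems \ref{th:pos} and \ref{th:sharp}). The counterexamples here have Euclidean kernels, but they are not claimed to be convex or semialgebraic.
\item[(iii)] For constant parameters with $\alpha+\beta>1$, and for $\alpha_k=\beta_k=\frac{k-1}{k+2}$, convergence can fail with Euclidean kernels on a convex semialgebraic function of two variables (Theorem \ref{th:super}).
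\end{itemize}
Each counterexample uses a specially chosen initial point.

Result (i) comes from the combination that characterizes \eqref{alg}: the extrapolation is linear, while the gradient step uses the Bregman geometry. When the iterates run along a circle, the gradient is radial, but the Bregman step also has a tangential component. Its net effect over a revolution can keep the speed of order $1/k$, which tends to zero and is not summable. The closed incomplete geodesics of the Clifton--Pohl torus show a similar change of speed after each revolution.

Section \ref{sec2} fixes the assumptions and the notation. Section \ref{sec3} contains the constructions and the convergence theorem, and Section \ref{sec4} applies them to specific parameter rules.

\section{Preliminaries}\label{sec2}
Throughout, $\alpha_k,\beta_k\ge0$, the Euclidean norm is $|\cdot|$, and $\R^2$ is identified with $\mathbb C$. We put
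\[
\eps_k=1-\alpha_k-\beta_k,\qquad d_k=z_k-z_{k-1},\qquad e_k=z_{k+1}-\omega_k,\qquad (u_0,v_0)=z_0.
\]
We write $a\lesssim b$ if $a\le Cb$ for a constant $C>0$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Standing assumptions and the K{\L} exponent}
The following collects Assumptions 3.1 and 3.2 of \cite{GZ}.
\begin{Assumption}\label{ass}
(i) $L$ is coercive and bounded below. The gradients $\nabla f,\nabla g$ are Lipschitz with constants $L_{\nabla f},L_{\nabla g}$.

(ii) The kernels $\phi_1,\phi_2$ have Lipschitz gradients and are strongly convex with moduli larger than $L_{\nabla f}$ and $L_{\nabla g}$, respectively.

(iii) $Q$ is proper and lower semicontinuous with closed domain, and $\partial_xQ\times\partial_yQ\subset\partial Q$. Moreover $Q(x,y)=q(x,y)+h(x)$, where $h$ is continuous on its domain, $q$ is continuous on $\operatorname{dom}Q$ and $C^1$ in $x$, and $\nabla_xq$ is Lipschitz in $y$ uniformly on bounded product subsets of $\operatorname{dom}Q$.
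\end{Assumption}
All our examples have $Q\equiv0$, so that (iii) is trivial for them.

\begin{definition}
Let $\theta\in(0,1]$. We say that $L$ has \emph{K{\L} exponent} $\theta$ if for every critical point $\bar z$ there are $C,\eta>0$ such that
\[
(L(z)-L(\bar z))^{1-\theta}\le C\operatorname{dist}(0,\partial L(z))\quad\text{when }|z-\bar z|<\eta,\ \ 0<L(z)-L(\bar z)<\eta.
\]
\end{definition}
As in \cite{GZ}, the desingularizing function is then a multiple of $t^\theta$; many authors call $1-\theta$ the exponent. A function with exponent $\theta$ also has every smaller exponent.

\begin{lemma}[{\cite[Lemmas 3.1--3.3]{GZ}}]\label{lem:GZ}
Under Assumption \ref{ass}, a sequence generated by \eqref{alg} is bounded, and there are $\rho,\varrho>0$ such that, for $k\ge1$,
\[
L(z_{k+1})\le L(z_k)-\rho|e_k|^2,\qquad\operatorname{dist}(0,\partial L(z_{k+1}))\le\varrho|e_k|.
\]
Its cluster points form a compact set of critical points, on which $L$ equals $L^*=\lim L(z_k)$.
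\end{lemma}
The proofs in \cite{GZ} use the extrapolation only through $L(\omega_k)\le L(z_k)$. Hence the lemma holds for all parameters.

\subsection{Regular sequences}
Let $\Delta a_k=a_{k+1}-a_k$. For $n\in\R$, let $\cS^n$ be the space of sequences, defined for large $k$, with $\Delta^ja_k=O(k^{-n-j})$ for every $j\ge0$. We use three elementary facts.
\begin{itemize}
\item[(a)] $\cS^n\cS^l\subset\cS^{n+l}$ and $\Delta\cS^n\subset\cS^{n+1}$.
\item[(b)] A smooth function of finitely many elements of $\cS^0$, ranging in a compact part of its domain, belongs to $\cS^0$.
\item[(c)] If $n\ne1$, every element of $\cS^n$ is the difference of an element of $\cS^{n-1}$. One sums from infinity if $n>1$, and from a fixed index if $n<1$.
\end{itemize}

\begin{definition}\label{def:crit}
The parameters are \emph{critical} if there are $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta=1$ and
\[
\alpha_k-\alpha\in\cS^1,\qquad\beta_k-\beta\in\cS^1,\qquad\eps_k-\gamma/k\in\cS^{3/2}.
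\]
\end{definition}

\begin{remark}\label{rem:crit}
Eventually constant parameters with sum one are critical, with $\gamma=0$. The rule $\alpha_k=k/(k+3)$, $\beta_k=0$ is critical with $\gamma=3$, and so is \eqref{fista}. Indeed, $t_k\asymp k$ and $\Delta(t_k-k/2)=E(1/t_k)$ for a smooth $E$ with $E(0)=0$. If $\Delta^j(k/t_k)=O(k^{-j})$ for $j\le n$, this identity gives $\Delta^j(t_k/k-1/2)=O(k^{-1/2-j})$ for $j\le n+1$. By induction, $1/t_k-2/k\in\cS^{3/2}$ and $\Delta t_k-1/2\in\cS^1$. It remains to note that $\eps_k=(1+t_k-t_{k-1})/t_k$.
\end{remark}

\section{Counterexamples and convergence analysis}\label{sec3}
Auxiliary notation is local to each subsection.

\subsection{Critical parameters}
Fix critical parameters, and put $m=1+\beta\in[1,2]$ and $\bg=\gamma/m$. For $x\in\R^2$ and $y\in\R$ we take $Q\equiv0$, $g(y)=y^2/4$, $\phi_2(y)=y^2/2$ and $f(x)=AF(|x|)$. Here $A>0$ is small and $F$ is either of the functions
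\begin{equation}\label{F}
F_1(r)=\frac{(r-1)_+^3}{3r}\quad(F_1(0)=0),\qquad F_2(r)=\frac{(r^2-1)^3}{6(1+r^2)^2}.
\end{equation}
The first makes $f$ convex and $C^2$, and the second makes it rational and real analytic. In both cases $f$ is coercive and $\nabla^2f=O(A)$ uniformly. On $[1,\infty)$, $F'(r)$ is $(r-1)^2$ times a smooth positive function equal to $1$ at $r=1$. The only critical point for $F_2$ off the unit circle is a nondegenerate minimum at the origin. Thus in both cases $L$ has K{\L} exponent $1/3$.

We start at $y_0=0$, so $y_k\equiv0$ and we omit this block. As long as all extrapolations are accepted, \eqref{alg} reads
\begin{equation}\label{rec}
u_k=x_k+\alpha_kd_k+\beta_kd_{k-1},\qquad\nabla\phi_1(x_{k+1})=\nabla\phi_1(u_k)-\nabla f(u_k).
\end{equation}
We first choose a kernel, then solve \eqref{rec} for large $k$, and finally connect that solution to a start from rest at $k=0$.

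\begin{lemma}\label{lem:kernel}
There are a semialgebraic $C^2$ function $\phi_0$ on $\R^2$, analytic near the unit circle, with $\frac34I\preceq\nabla^2\phi_0\preceq\frac54I$, and a smooth $2\pi$-periodic function $c$ without zeros, with the following property. The real functions $\mu>0$ and $\kappa$ defined by
\[
h(\psi):=e^{-i\psi}\big([\nabla^2\phi_0(e^{i\psi})]^{-1}e^{i\psi}\big)=\mu(\psi)(1+i\kappa(\psi))
\]
satisfy
\begin{equation}\label{c}
c'+\kappa c=1-\bg,\qquad c'-\frac{c\mu'}{2\mu}\le\frac12.
\end{equation}
\end{lemma}
\begin{proof}
If $\bg=1$, take $\phi_0=|x|^2/2$ and $c\equiv1$. Otherwise let $t>0$ be small, and set
\begin{gather*}
b=t\sin2\psi,\qquad l=t\cos2\psi-\tfrac{t^2}4\sin4\psi,\qquad\mu=1+l+\tfrac12l^2,\\
U=\tfrac t6\cos2\psi-\tfrac t3\sin2\psi,\qquad V=\tfrac{2t}3\cos2\psi-\tfrac t3\sin2\psi,\qquad W=\frac1\mu+\frac{b^2}{1+b}-1,\\
\phi_0(re^{i\psi})=\tfrac12r^2+\chi(r)\big[U+V(r-1)+\tfrac12W(r-1)^2\big].
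\end{gather*}
Here $\chi$ is a fixed piecewise polynomial $C^2$ function, supported in $[\frac12,\frac32]$ and equal to $1$ near $1$. The functions $U,V,W$ are rational in $\cos\psi,\sin\psi$, so $\phi_0$ is semialgebraic. Also $\nabla^2\phi_0=I+O(t)$. In the frame $(e^{i\psi},ie^{i\psi})$, the Hessian at $e^{i\psi}$ is
\[
\begin{pmatrix}1+W&V'-U'\\V'-U'&1+V+U''\end{pmatrix}=\begin{pmatrix}1+W&-b\\-b&1+b\end{pmatrix}.
\]
Its determinant is $(1+b)/\mu$. Hence $h=\mu(1+i\kappa)$ with $\kappa=b/(1+b)$, and expansion in $t$ gives
\[
\tilde\kappa:=\kappa+\frac{\mu'}{2\mu}=-\frac{t^2}2+O(t^3).
\]
Since $\tilde\kappa$ has nonzero mean, the equation $\tilde c'+\tilde\kappa\tilde c=(1-\bg)/\sqrt\mu$ has a periodic solution. Evaluating it at the extrema of $\tilde c$ shows that $\tilde c=-2(1-\bg)t^{-2}(1+O(t))$ uniformly. So $c=\sqrt\mu\,\tilde c$ has no zeros and satisfies $c'+\kappa c=1-\bg$. Finally, $c'-c\mu'/(2\mu)=1-\bg-\tilde\kappa c=O(t)$.
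\end{proof}

Put $\sigma=|c|\sqrt{m/(A\mu)}$. We fix $A$ so small that $L_{\nabla f}<1/2$ and $\sigma\ge5c^2$. By \eqref{c},
\begin{equation}\label{sigma}
A\sigma^2\mu=mc^2,\qquad c\sigma'-\sigma\le-\sigma/2\le-\tfrac52c^2.
\end{equation}
Let $\Psi$ solve $t\Psi'(t)=c(\Psi(t))$ on $[1,\infty)$; then $|\Psi(t)|\to\infty$. In formulas with an index $k$, periodic functions such as $c,\sigma,h$ are evaluated at $\Psi(k)$. The resulting sequences lie in $\cS^0$.

We write \eqref{rec}, with $\phi_1=\phi_0$, in logarithmic coordinates. If $x_k=e^{\zeta_k}$ and $\delta_k=\zeta_k-\zeta_{k-1}$, then $u_k=e^{\hat\zeta_k}$, where
\[
\hat\zeta_k=\zeta_k+\Lambda_k,\qquad\Lambda_k=\log\big(1+\alpha_k(1-e^{-\delta_k})+\beta_ke^{-\delta_k}(1-e^{-\delta_{k-1}})\big).
\]
For small $s\ge0$, $\nabla f(e^{s+i\psi})$ is $s^2$ times a smooth function that equals $Ae^{i\psi}$ at $s=0$. So the Bregman step maps $\zeta=s+i\psi$ to $\zeta-s^2H(\zeta)$, where $H$ is smooth, periodic in $\psi$, and $H(i\psi)=Ah(\psi)$. Thus \eqref{rec} becomes
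\[
R(\zeta)_k:=\delta_{k+1}-\Lambda_k+(\Re\hat\zeta_k)^2H(\hat\zeta_k)=0.
\]
Choose $\nu\in(0,\frac12]$ such that $j\nu+\bg\ne1$ for all integers $j\ge1$. We call a sequence $\zeta$ \emph{admissible} if
\[
\Re\zeta_k-\sigma/k\in\cS^{1+\nu},\qquad\Im\zeta_k-\Psi(k)\in\cS^\nu.
\]
For such a sequence, Taylor's formula gives $\Lambda_k\equiv\alpha_k\delta_k+\beta_k\delta_{k-1}-m\delta_k^2$ modulo $\cS^3$. Consequently,
\begin{equation}\label{adm}
\begin{aligned}
\delta_k&\equiv ic/k,&\Re\hat\zeta_k&\equiv\sigma/k&&\pmod{\cS^{1+\nu}},\\
\Re\delta_k&\equiv(c\sigma'-\sigma)/k^2,\quad&\Re\Lambda_k&\equiv(c\sigma'-\sigma+mc^2)/k^2&&\pmod{\cS^{2+\nu}}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:approx}
For every $N$ there is an admissible $\zeta$ with $R(\zeta)_k=O(k^{-N-2})$.
\end{lemma}
\begin{proof}
For $\zeta_k=\sigma/k+i\Psi(k)$ we have, modulo $\cS^{5/2}$,
\[
R(\zeta)_k\equiv\frac{imc(c'-1)+i\gamma c-mc^2+A\sigma^2h}{k^2}=\frac{imc}{k^2}(c'-1+\bg+\kappa c)=0,
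\]
by \eqref{c} and \eqref{sigma}. In particular $R(\zeta)\in\cS^{2+\nu}$.

Suppose now that $\zeta$ is admissible and $R(\zeta)\in\cS^{2+n}$, where $n\in\{\nu,2\nu,\dots\}$. It suffices to improve $n$ to $n+\nu$. Let $a\in\cS^{1+n}$ and $b\in\cS^n$ be real. The segment from $\zeta$ to $\zeta+a+ib$ consists of admissible sequences. Along it, the derivative of $\Lambda$ has real part in $\cS^{2+n}$ and imaginary part in $\cS^{1+n}$. Integrating the derivative of $R$ and using \eqref{adm}, we get, modulo $\cS^{2+n+\nu}$,
\begin{equation}\label{lin}
R(\zeta+a+ib)\equiv R(\zeta)+im\Big(\Delta^2b+\frac\bg k\Delta b\Big)-\frac{2mc}k\Delta b+\frac{2A\sigma h}ka+\frac{A\sigma^2h'}{k^2}b.
\end{equation}
Applying $\Im-\kappa\Re$ eliminates $a$. We therefore have to solve
\begin{equation}\label{beq}
\Delta^2b+\frac{\bg+2\kappa c}k\Delta b+\frac{\kappa'c^2}{k^2}b\equiv r:=-\frac{\Im R(\zeta)-\kappa\Re R(\zeta)}m\in\cS^{2+n}.
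\end{equation}
Substitute $b=c\tilde b$. By \eqref{c} and its derivative,
\[
2c'+\bg+2\kappa c=2-\bg,\qquad(c')^2+cc''-c'+(\bg+2\kappa c)c'+\kappa'c^2=0.
\]
So the left side of \eqref{beq} equals $ck^{\bg-2}\Delta(k^{2-\bg}\Delta\tilde b)$ modulo $\cS^{3+n}$. We have $k^{2-\bg}r/c\in\cS^{n+\bg}$, with $n+\bg\ne1$ and $n>0$. Two applications of (c) give a solution $\tilde b\in\cS^n$. Since $\sigma\Re h>0$, we can then choose $a\in\cS^{1+n}$ to cancel the real part of the right side of \eqref{lin}. This gives $R(\zeta+a+ib)\in\cS^{2+n+\nu}$.
\end{proof}

We next correct this approximate solution by the classical Lyapunov--Perron method.

\begin{lemma}\label{lem:tail}
For $\phi_1=\phi_0$, recurrence \eqref{rec} has a solution $\{x_k^*\}$, defined for large $k$, whose steps $d_k^*$ and extrapolated points $u_k^*$ have the following properties.

{\rm(i)} $|x_k^*|=1+(\sigma+o(1))/k$, and the cluster set of $\{x_k^*\}$ is the unit circle.

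{\rm(ii)} $|d_k^*|=(|c|+o(1))/k$, $\Delta d_k^*=O(k^{-2})$ and $\Delta^2d_k^*=O(k^{-3})$.

{\rm(iii)} $|u_k^*|<|x_k^*|$, \ $|u_k^*|-|x_{k+1}^*|=(mc^2+o(1))/k^2$, \ and \ $\langle x_k^*+d_k^*,d_k^*\rangle\le-c^2/(2k^2)$.
\end{lemma}
\begin{proof}
Take $\zeta$ from Lemma \ref{lem:approx}, with $N\ge5$ to be chosen. Constants called $C$ will not depend on $N$. Estimates are asserted for $k\ge K$, where $K$ may depend on $N$. We look for $w$ with $R(\zeta+w)=0$, and we write $\dot w_k=w_k-w_{k-1}$, $\ddot w_k=\dot w_k-\dot w_{k-1}$.

Give the triples $(w_k,w_{k-1},w_{k-2})$ the norm $\|w\|_k=|w_k|/k+|\dot w_k|+|\dot w_{k-1}|$. The letter $E$ will stand for any function of this triple that is $O(k^{-N-2})$ at zero and $(C/k)$-Lipschitz on the ball $\|w\|_k\le k^{-3}$.

Define real $\lambda_k,\kappa_k$ by $m\lambda_k(1+i\kappa_k)=2(\Re\hat\zeta_k)H(\hat\zeta_k)$. Up to elements of $\cS^\nu$, the sequences $k\lambda_k$ and $\kappa_k$ equal $2A\sigma\mu/m$ and $\kappa$, which do not depend on $N$. Hence
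\[
C^{-1}\le k\lambda_k\le C,\qquad k^2|\dot\lambda_k|+|\kappa_k|+k|\dot\kappa_k|+k^2|\ddot\kappa_k|\le C.
\]
On the above ball, the derivative of $\Lambda_k$ in $(\delta_k,\delta_{k-1})$ is within $C/k$ of $(\alpha,\beta)$. The derivative of $s^2H$ is within $C/k^2$ of the map $w\mapsto m\lambda_k(1+i\kappa_k)\Re w$. So the equation takes the form
\[
\ddot w_{k+1}+\beta\ddot w_k+m\lambda_k(1+i\kappa_k)\Re w_k=E.
\]
Put $w_k=(1+i\kappa_k)a_k+ib_k$ with real $a_k,b_k$. We obtain the equivalent system
\begin{equation}\label{ab}
\ddot a_{k+1}+\beta\ddot a_k+m\lambda_ka_k=E,\qquad\ddot b_{k+1}+\beta\ddot b_k=E.
\end{equation}
Here and below, the first equation is used to eliminate $\dot a_{k+1}$ from error terms. Introduce
\begin{gather*}
P_k=\ddot a_k+\lambda_ka_k,\qquad V_k=\dot a_k-\tfrac\beta mP_k,\qquad Y_k=\sqrt{\lambda_k}\big(a_k-\tfrac{\beta^2}{m^2}P_k\big),\\
\tilde P_k=\ddot b_k,\qquad\tilde V_k=\dot b_k-\tfrac\beta m\tilde P_k,\qquad\tilde Y_k=b_k/k.
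\end{gather*}
Then $X_k=(Y_k+iV_k,\tilde V_k,\tilde Y_k,P_k,\tilde P_k)$ is an invertible real-linear function of the triple, and $\|w\|_k\le C|X_k|$. From \eqref{ab} we obtain, in turn,
\begin{gather*}
P_{k+1}=-\beta P_k+E,\qquad V_{k+1}=V_k-\lambda_ka_k+E=V_k-\sqrt{\lambda_k}Y_k+E,\\
Y_{k+1}=Y_k+\sqrt{\lambda_k}V_{k+1}+E=Y_k+\sqrt{\lambda_k}V_k+E.
\end{gather*}
In the same way $\tilde P_{k+1}=-\beta\tilde P_k+E$, $\tilde V_{k+1}=\tilde V_k+E$ and $\tilde Y_{k+1}=\tilde Y_k+E$. Since $|1-i\sqrt{\lambda_k}-e^{-i\sqrt{\lambda_k}}|\le C/k$, the system is
\[
X_{k+1}=\operatorname{diag}\big(e^{-i\sqrt{\lambda_k}},1,1,-\beta,-\beta\big)X_k+E_k(X_k),
\]
where $E_k(0)=O(k^{-N-2})$ and $E_k$ is $(C/k)$-Lipschitz on $|X|\le k^{-N}$.

We solve it in the unit ball of the norm $\sup_{k\ge K}k^N|X_k|$. For components whose multipliers have modulus one, we sum the variation of constants formula from infinity and use $\sum_{j\ge k}j^{-N-1}\le k^{-N}(1/N+1/k)$. If $\beta<1$, we sum the last two components forward from the value zero at $K$ and use $\sum_{K\le j<k}\beta^{k-1-j}j^{-N-1}=O(k^{-N-1})$. The resulting operator has Lipschitz constant at most $C/N+O(1/K)$, and it sends zero to a sequence of norm $O(1/K)$. Choose $N$ large, and then $K$ large. The operator is then a contraction of the ball, and its fixed point gives a solution with $w_k=O(k^{1-N})=O(k^{-4})$.

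Put $x_k^*=e^{\zeta_k+w_k}$. The argument of $x_k^*$ is unbounded and its increments tend to zero, which gives (i). Part (ii) follows from $e^\zeta\in\cS^0$ and \eqref{adm}. Part (iii) follows from \eqref{sigma}, \eqref{adm}, $m\le2$ and the identity
\[
\langle x_k^*+d_k^*,d_k^*\rangle=\tfrac12(|x_k^*|^2-|x_{k-1}^*|^2)+\tfrac32|d_k^*|^2.\qedhere
\]
\end{proof}

It remains to reach this solution from rest without changing the objective or any parameter. We do so by adding finitely many convex ridge functions and one small bump to the kernel. A convex perturbation of the objective is used in a similar spirit in \cite{KDG} to prescribe an initial gradient.

\begin{lemma}\label{lem:launch}
There are a point $x_0$ and a semialgebraic $C^2$ kernel $\phi_1$, with bounded Hessian $\nabla^2\phi_1\succeq\frac12I$ and equal to $\phi_0$ near the closed unit disc, such that \eqref{alg} accepts every extrapolation and $x_k=x_k^*$ for all large $k$.
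\end{lemma}
\begin{proof}
Let $J$ be large, $\ell_J=|d_J^*|$ and $\xi=d_J^*/\ell_J$. The first $J$ steps will be $d_k=\ell_k\xi$, where $\ell_{-1}=\ell_0=0$. Put $\eta_k=\ell_{k+1}-\alpha_k\ell_k-\beta_k\ell_{k-1}$ for $0\le k<J$, with $\eta_0=\ell_1$.

\emph{Step 1: the speeds.} We first find $I$ with $J-I\asymp J$, and speeds with $\ell_k=0$ for $k\le I$ and $\ell_k\asymp1/J$ for $I<k\le J$, such that
\begin{equation}\label{speeds}
\eta_I,\eta_{I+1}\ge0,\qquad\eta_k=0\quad(k\ne I,I+1),\qquad\ell_{J-1}=(1+\bg/J+o(1/J))\ell_J.
\end{equation}
If $\beta<1$, let $I=\lfloor J/2\rfloor$. Prescribe the ratios $\rho_k=\ell_k/\ell_{k-1}$ by $\rho_{I+2}=\max\{1,\alpha_{I+1}\}$ and $\rho_{k+1}=\alpha_k+\beta_k/\rho_k$. Since $\rho_{k+1}-1=-\eps_k-\beta_k(\rho_k-1)/\rho_k$, induction gives $\rho_k=1+O(1/J)$. Then $\tilde\rho_k=\rho_k-1+\bg/k$ satisfies $\tilde\rho_{k+1}=-\beta\tilde\rho_k+O(J^{-3/2})$, and \eqref{speeds} follows.

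If $\beta=1$, put $\ell_{J-1}=(1+\bg/J)\ell_J$ and solve $\eta_k=0$ backward for $k=J-1,\dots,I+2$, where $I=\lfloor(1-c_0)J\rfloor$. We have $|\ell_{k-1}-\ell_{k+1}|\lesssim J^{-1}\max\{|\ell_k|,|\ell_{k+1}|\}$. For a small fixed $c_0>0$ all these speeds therefore lie in $[\ell_J/2,2\ell_J]$. As $\alpha_k\to0$, \eqref{speeds} holds again.

Now add $\eta>0$ to every $\eta_k$, recompute the speeds forward, and rescale them to restore $\ell_J$. The number $\eta$ is chosen after $J$, as small as needed. The speeds change arbitrarily little, and now all $\eta_k$ are positive.

\emph{Step 2: the orbit.} Put $x_k=x_k^*$ for $k\ge J$ and $x_{k-1}=x_k-\ell_k\xi$ for $0\le k\le J$. Define $u_k$ by \eqref{rec} and put $e_k=x_{k+1}-u_k$. Then $u_k=u_k^*$ for $k>J$. In the direction $\xi$, the early points lie on a line in the order
\[
x_0=u_0<x_1\le u_1<\dots<x_J\le u_J.
\]
Since $u_J=x_J+(1+O(1/J))d_J$, Lemma \ref{lem:tail}(iii) gives $\langle u_J,\xi\rangle<0$. So the norm decreases along the line up to $u_J$. All $x_k,u_k$ with $k>J$ lie in the disc $D=\{|x|\le|x_{J+1}|\}$.

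Let $e_J^*=x_{J+1}-u_J^*$ and $w=\Delta d_J^*+\bg d_J^*/J$. Lemma \ref{lem:tail}(ii) and \eqref{speeds} give
\begin{equation}\label{junction}
\begin{aligned}
e_J^*&=\Delta d_J^*+\beta_J(d_J^*-d_{J-1}^*)+\eps_Jd_J^*=mw+o(J^{-2}),\\
e_J&=\Delta d_J^*+\beta_J(d_J^*-d_{J-1})+\eps_Jd_J^*=w+o(J^{-2}).
\end{aligned}
\end{equation}
Hence $|u_J|-|x_{J+1}|=(c^2+o(1))/J^2$. We conclude that $1<|u_k|\le|x_k|$, and so $f(u_k)\le f(x_k)$, for every $k$.

\emph{Step 3: the kernel.} We seek $\phi_1=\phi_0+\chi$, where $\chi$ vanishes near $D$. Then \eqref{rec} holds if
\begin{equation}\label{jump}
\nabla\chi(u_k)-\nabla\chi(x_{k+1})=p_k:=\nabla f(u_k)+\nabla\phi_0(x_{k+1})-\nabla\phi_0(u_k),\qquad0\le k\le J.
\end{equation}
Suppose that, for some $k\le J$, a vector $p$ satisfies
\begin{equation}\label{sep}
\langle p,\xi\rangle<0,\qquad\langle p,u_k\rangle>\max_{x\in D}\langle p,x\rangle.
\end{equation}
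Choose $t<\langle p,u_k\rangle$ larger than both this maximum and $\langle p,x_{k+1}\rangle$. Take a convex piecewise polynomial $C^2$ function $\pi$ with $\pi=0$ on $(-\infty,t]$ and $\pi'=1$ on $[\langle p,u_k\rangle,\infty)$. The ridge $\pi(\langle p,x\rangle)$ has gradient $p$ at $u_k$ and at all earlier points. It vanishes near $x_{k+1}$, near all later points and near $D$. So it contributes $p$ to the $k$th equation in \eqref{jump} and nothing to the others.

The vector $\nabla f(u_k)$ is a positive multiple of $u_k$. It satisfies \eqref{sep} strictly, even in the limit $\eta\to0$. For $k<J$ with $k\ne I,I+1$ we have $p_k-\nabla f(u_k)\to0$ as $\eta\to0$, so $p_k$ satisfies \eqref{sep}. For $k=I,I+1$ we have $u_k=u_J-T\xi$ with $T\asymp1$. Thus $\langle u_k,\xi\rangle\le-T$, $|u_k|^2\ge1+T^2$ and $|\nabla f(u_k)|\asymp1$. Since $p_k=\nabla f(u_k)+O(1/J)$ and the radius of $D$ tends to $1$, \eqref{sep} holds for large $J$. We add one ridge for each $k<J$.

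Finally, compare $p_J$ with the equation \eqref{rec} satisfied by $u_J^*$. By \eqref{junction} and $\nabla f(u_J)-\nabla f(u_J^*)=O(J^{-3})$,
\[
p_J=(1-1/m)\nabla f(u_J)+p',\qquad p'=o(J^{-2}).
\]
The first term, if nonzero, is supplied by a ridge. For the second we add $\langle p',x-u_J\rangle B((x-u_J)/\varrho)$, where $B(x)=(1-|x|^2)_+^3$ and $\varrho=c^2/(2J^2)$. Its support misses $D$ and all the other points $x_k,u_k$, and its Hessian is $O(|p'|/\varrho)=o(1)$. The ridges are convex with bounded Hessians, so $\phi_1$ has all the stated properties.
\end{proof}

Lemmas \ref{lem:tail} and \ref{lem:launch} together prove our first main result.

\begin{theorem}\label{th:circle}
Let the parameters be critical, and let $F$ be either function in \eqref{F}. For all sufficiently small $A>0$, the semialgebraic objective
\[
L(x,y)=AF(|x|)+y^2/4,\qquad(x,y)\in\R^2\times\R,
\]
admits semialgebraic $C^2$ kernels and an initial point such that the following hold.

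{\rm(i)} Assumption \ref{ass} is satisfied and $L$ has K{\L} exponent $1/3$. It is convex for $F=F_1$ and real analytic for $F=F_2$.

{\rm(ii)} Algorithm \eqref{alg} accepts every extrapolation, and $L(z_k)\asymp k^{-3}$.

{\rm(iii)} The cluster set of $\{z_k\}$ is the circle $\{|x|=1\}\times\{0\}$.
\end{theorem}

\begin{remark}
(i) The decay $k^{-3}$ matches the rate $O(k^{-1/(1-2\theta)})$ of \cite[Theorem 3.2]{GZ} at $\theta=1/3$.

(ii) For $\alpha_k=\frac{k-1}{k+2}$ and $\beta_k=0$, the orbit is that of Nesterov's method with a Bregman gradient step. With a Euclidean kernel and a convex objective, that method converges \cite{BFN,JR}. This convergence theorem therefore does not extend to \eqref{rec} with strongly convex semialgebraic $C^2$ kernels. Since $\gamma\ge0$ is arbitrary in Definition \ref{def:crit}, a larger damping constant does not help.
\end{remark}

\subsection{The sharp K{\L} exponent}
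We now show that the exponent $1/3$ is optimal for rule \eqref{fista}, and we determine the threshold when $\alpha_k+\beta_k$ approaches one more slowly.

\begin{theorem}\label{th:pos}
Suppose that Assumption \ref{ass} holds and that, for some $\tau\in(0,1]$,
\begin{equation}\label{damp}
\liminf_{k\to\infty}k^\tau\eps_k>0,\qquad\liminf_{k\to\infty}k\eps_k>2.
\end{equation}
If $L$ has K{\L} exponent $\theta>\tau/(1+2\tau)$, then every sequence generated by \eqref{alg} satisfies $\sum_k|z_{k+1}-z_k|<\infty$ and converges to a critical point.
\end{theorem}
\begin{proof}
We may assume $\theta<1/2$. Put $r_k=L(z_k)-L^*$. We recall the standard argument \cite{AB,LZLV} that $r_k=O(k^{-1/(1-2\theta)})$, which is needed only if all $r_k$ are positive. Cover the cluster set by finitely many K{\L} neighborhoods. Lemma \ref{lem:GZ} then gives $r_{k+1}^{2-2\theta}\lesssim r_k-r_{k+1}$ for large $k$. Hence $r_{k+1}^{2\theta-1}-r_k^{2\theta-1}\gtrsim1$, by the mean value theorem if $r_{k+1}\ge r_k/2$ and directly otherwise. Summation gives the rate.

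By Lemma \ref{lem:GZ} and the Cauchy--Schwarz inequality,
\[
\sum_{N\le k<2N}|e_k|\le\sqrt{Nr_N/\rho}=O(N^{-\theta/(1-2\theta)}).
\]
Our hypothesis says that $\tau<\theta/(1-2\theta)$. Summing over dyadic $N$ yields $\sum_kk^\tau|e_k|<\infty$.

Let $M_k=\max\{|d_k|,|d_{k-1}|\}$. Whether or not the extrapolation is accepted, $|d_{k+1}|\le(1-\eps_k)M_k+|e_k|$. Applying this twice gives, for large $k$,
\[
M_{k+2}\le(1-\min\{\eps_k,\eps_{k+1}\})M_k+|e_k|+|e_{k+1}|.
\]
By \eqref{damp}, there is $c_0>0$ with $(k+2)^\tau(1-\min\{\eps_k,\eps_{k+1}\})\le k^\tau-c_0$ for large $k$. Therefore
\[
c_0M_k\le k^\tau M_k-(k+2)^\tau M_{k+2}+(k+2)^\tau(|e_k|+|e_{k+1}|).
\]
It follows that $\sum M_k<\infty$. The limit is critical by Lemma \ref{lem:GZ}.
\end{proof}

For the converse we prescribe the orbit first and fit the objective to it, as in \cite{BP,T}. The fitting is done by a bi-Lipschitz change of variables, which preserves the K{\L} exponent.

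\begin{theorem}\label{th:sharp}
Let $0<\tau\le1$, and suppose that \eqref{damp} holds and $\eps_k=O(k^{-\tau})$. There is a function $f:\R^2\to\R$ such that $L(x,y)=f(x)+y^2/4$ satisfies Assumption \ref{ass} with $\phi_i=|\cdot|^2/2$ and has K{\L} exponent $\tau/(1+2\tau)$, while some sequence generated by \eqref{alg} has a circle as its cluster set.
\end{theorem}
\begin{proof}
We again take $y_0=0$. We choose $J$ large and then $A>0$ small. Unless stated otherwise, implicit constants depend on neither. Put
\[
M=J^\tau,\qquad m_k=A\max\{k,J\}^{-1-\tau},\qquad(Tb)_k=b_{k+1}-\alpha_kb_k-\beta_kb_{k-1}.
\]
Since $\alpha_k,\beta_k\ge0$, the operator $T$ obeys the comparison principle. The hypotheses give $T(k^\tau)\asymp1$ and $T(k^{-1})\asymp k^{-1-\tau}$ for large $k$.

\emph{Step 1: the orbit.} Let $W_{-1}=W_0=0$, with $(TW)_k=1$ for $0\le k<J$ and $(TW)_k=\eps_kM$ for $k\ge J$. By comparison, $W_{J-1},W_J\asymp M$. Each later term is a convex combination of the two preceding terms and $M$, so $W_k\asymp M$ for $k\ge J-1$. Put $w_k=m_kW_k$ and $s_k=\sum_{j>k}w_j$. Then
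\[
(Tw)_k=m_0\quad(k<J),\qquad(Tw)_k=O(m_k)\quad(k\ge J),\qquad s_k\asymp Mkm_k\quad(k\ge J-1).
\]
Let $\vartheta_k=0$ for $k\le J$ and $(T\vartheta)_k=m_k$ for $k\ge J$. By comparison, $0\le\vartheta_k\lesssim A/k$ and $\liminf k\vartheta_k>0$. Define
\[
\psi_k=\sum_{j\le k}\vartheta_j,\qquad x_k=(1+s_k)e^{i\psi_k}.
\]
Then $x_{-1}=x_0$, and the cluster set of $\{x_k\}$ is the unit circle.

Define $u_k$ by extrapolation and put $e_k=x_{k+1}-u_k=(Td)_k$. For $k<J$ the points $x_k,u_k$ are real and $e_k=-m_0$. For $k\ge J$ and $|j-k|\le1$,
\[
d_j=e^{i\psi_k}(-w_j+i\vartheta_j)+O(MAm_k).
\]
Hence $e_k=e^{i\psi_k}(-(Tw)_k+im_k)+O(MAm_k)$, and $|e_k|\asymp m_k$ for small $A$. As $M$ is large, it follows that
\begin{equation}\label{gaps}
|u_k|-|u_{k+1}|=w_{k+2}+O(m_k)\asymp Mm_k,\qquad|u_k|-1\asymp Mkm_k\qquad(k\ge J-1).
\end{equation}

\emph{Step 2: the objective.} Let $f_0(x)=F(|x|)$, where $F=0$ on $[0,1]$ and $F'(|u_k|)=m_k$ for $k\ge J$. Let $F'$ be affine between these radii and equal to $m_0$ beyond $|u_J|$. By \eqref{gaps}, $\nabla f_0$ is $O(1/M)$-Lipschitz. Also $F'(r)\asymp(r-1)^{1+1/\tau}$ as $r\downarrow1$, with constants depending on $J$ and $A$. So $f_0$ is coercive and has K{\L} exponent $\tau/(1+2\tau)$.

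For $k\ge J$ choose pairwise disjoint discs $B_k\subset\{|u_{k+1}|<|x|<|u_{k-1}|\}$ with centers $u_k$ and radii $\varrho_k\asymp Mm_k$. Define $q_k\in\mathbb C$ by $\bar q_k\nabla f_0(u_k)=-e_k$, so that $|q_k|\asymp1$. Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. On $B_k$, let $\Phi$ be the time-one map of the vector field
\[
x\mapsto\chi(|x-u_k|/\varrho_k)(\log q_k)(x-u_k),
\]
with the principal logarithm. Outside the discs let $\Phi$ be the identity. Then $\Phi(u_k)=u_k$, and $D\Phi(u_k)$ is multiplication by $q_k$. By scaling, $D\Phi$ and its inverse are $O(1)$ on $B_k$, and $D^2\Phi=O(1/\varrho_k)$ there.

Put $f=f_0\circ\Phi$. Outside the closed unit disc, $|\nabla f|\asymp|\nabla f_0\circ\Phi|$. Hence $f$ is $C^1$ and coercive, and $f$ and $L$ have exponent $\tau/(1+2\tau)$. On $B_k$ the Lipschitz constant of $\nabla f$ is $O(1/M+m_k/\varrho_k)=O(1/M)$. Since $\nabla f$ is continuous and vanishes on the unit disc, $L_{\nabla f}=O(1/M)<1$.

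\emph{Step 3: the test.} By construction, $x_{k+1}=u_k-\nabla f(u_k)$ for all $k$. For $k<J$ we have $x_k\ge u_k\ge u_{J-1}$ on the real axis, where $f=f_0$, so $f(u_k)\le f(x_k)$. For $k\ge J-1$, smoothness and \eqref{gaps} give
\[
f(u_k)-f(x_{k+1})\le\tfrac32|e_k|^2\lesssim m_k^2,\qquad f(u_k)-f(u_{k+1})=F(|u_k|)-F(|u_{k+1}|)\gtrsim Mm_k^2.
\]
For large $M$ we get $f(u_{k+1})<f(x_{k+1})$. Every extrapolation is accepted, so \eqref{alg} generates the prescribed orbit.
\end{proof}

\subsection{Parameters with sum larger than one}
In this range, accepted extrapolations increase the speed geometrically. We let the iterates cross a flat interval, stop them by rejections just beyond its end, and repeat in the opposite direction.

\begin{theorem}\label{th:super}
Let $\alpha+\beta>1$. Suppose either that $(\alpha_k,\beta_k)\equiv(\alpha,\beta)$, or that $(\alpha_k,\beta_k)\to(\alpha,\beta)$ with $\alpha,\beta>0$. There are $\lambda,A>0$ such that the convex semialgebraic function
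\[
L(x,y)=f(x)+g(y)=\frac\lambda2(|x|-1)_+^2+\frac{Ay^4}{1+y^2},\qquad(x,y)\in\R^2,
\]
satisfies Assumption \ref{ass} with $\phi_i=|\cdot|^2/2$, and some sequence generated by \eqref{alg} has both $(1,0)$ and $(-1,0)$ as cluster points.
\end{theorem}
\begin{proof}
Fix $k_0\ge2$ and $c_0>0$ such that $\alpha_k+\beta_k\ge1+c_0$, $\alpha_k\ge\alpha/2$ and $\beta_k\ge\beta/2$ for $k\ge k_0$. We choose $\lambda\le1/2$ small, then $M$ large, then $A$ small. Implicit constants depend only on the extrapolation parameters and $\lambda$. Note that $0\le g''\lesssim A$, and $g'(y)\asymp Ay^3$ on $(0,1]$.

We fix $y_0=1$ and construct nested compact intervals of values of $x_0$. Each interval comes with an index $j$, where $j=0$ or $j\ge k_0$, and has the following properties.
\begin{itemize}
\item[(a)] The outcomes of the tests up to index $j$ are the same throughout the interval, and $\omega_j=z_j$. If $j>0$ and $\beta>0$, the extrapolation at $j+1$ is rejected. (In the remaining cases $\beta_{j+1}d_j=0$.)
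\item[(b)] The value $Y=y_j\in(0,1]$ and the sign of $x_j$ are constant, and $\delta=|x_j|-1$ is a continuous function of $x_0$ with range $[MAY^2,M^2AY^2]$.
\end{itemize}
For $j=0$ take the interval $[1+MA,1+M^2A]$. In the inductive step we may assume $x_j=1+\delta$, by symmetry.

\emph{Step 1: an auxiliary run.} Continue from $j$ with $f$ replaced by $\frac\lambda2(x-1)_+^2$, accepting every extrapolation except the one rejected in (a). By separability and homogeneity, the $y$-iterates do not depend on $\delta$, and
\[
x_k=1+\delta-\delta X_k,\qquad\hat x_k=1+\delta-\delta U_k,
\]
with $X_k\le U_k\le X_{k+1}$ independent of $\delta$. The increments $D_k=X_k-X_{k-1}$ satisfy
\[
D_{k+1}=\alpha_kD_k+\beta_kD_{k-1}+\lambda(1-U_k)_+,\qquad k\ge j+2.
\]
Put $j'=\max\{j+2,k_0\}$. For small $\lambda$, independent of $j$, we have $U_k\le1/2$ for $j\le k\le j'$. Thus $D_k\asymp1$ for $j<k\le j'$.

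Define $h_{j+1}=h_{j+2}=1$ and $h_{k+1}=\alpha_kh_k+\beta_kh_{k-1}+1$. Then $h_{k+1}\asymp h_k$. For $\alpha>0$ this follows from $h_{k+1}\ge\alpha_kh_k$ and the recurrence; for $\alpha=0$ it follows from $h_{j+2i-1}=h_{j+2i}$. For $k\ge j'$,
\[
\min\{h_{k+1},h_{k+2}\}\ge(1+c_0)\min\{h_{k-1},h_k\},
\]
so $h_k\to\infty$ and $\sum_{j<i\le k}h_i\asymp h_k$. Comparison gives $D_k\lesssim h_k$. Conversely, from $j'$ on, $h_k+1/c_0$ is a subsolution of the homogeneous recurrence and $D_k$ is a supersolution. Therefore
\begin{equation}\label{growth}
D_k\asymp U_k\asymp U_k-X_k\asymp h_k,\qquad k\ge j'.
\end{equation}
The decrements of $y_k$ obey the same recurrence with forcing $g'(\hat y_k)$. So $y_{k-1}-y_k\asymp AY^3h_k$ as long as the preceding $\hat y$-iterates stay above $Y/2$.

\emph{Step 2: the crossing.} Let $n$ be the last index with $U_n-1\le2/(MAY^2)$. For small $A$ we have $n>j'$ and $h_n\asymp U_n-1\asymp1/(MAY^2)$. The total decrease of $y$ up to index $n+1$ is then $O(Y/M)$. For large $M$, induction shows that the $y$- and $\hat y$-iterates stay above $Y/2$ up to $y_{n+1}$. Moreover,
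\begin{equation}\label{ydrop}
Y':=y_{n+1}\in[Y/2,Y],\qquad Y-Y'\ge y_n-v_n\gtrsim Y/M.
\end{equation}
We have $u_n=-1-\delta'$ exactly when $\delta=(2+\delta')/(U_n-1)$. For $\delta'\in[0,1]$ this value of $\delta$ lies in $[MAY^2,CMAY^2]$, which is inside the range in (b) once $M\ge C$. So there is a compact subinterval on which $(1-\lambda)\delta'$ has range $[MAY'^2,M^2AY'^2]$. We restrict to it.

By \eqref{growth}, $x_n-u_n\gtrsim1$, whereas $\delta'\le2M^2AY^2$. Hence $x_n>-1$ for small $A$. Now $f$ is nondecreasing on $[-1,\infty)$ and $g$ is increasing on $[0,\infty)$. So every extrapolation of the auxiliary run before $n$ passes the true test. At index $n$,
\[
f(u_n)\lesssim M^4A^2Y^4,\qquad g(y_n)-g(v_n)\gtrsim AY^4/M,
\]
so this extrapolation is also accepted for small $A$. The true run therefore reaches
\[
z_{n+1}=(-1-(1-\lambda)\delta',\,Y').
\]

\emph{Step 3: the stop.} Both $x_{n-1}-x_n$ and $x_n-x_{n+1}$ are $\gtrsim1$. Hence $f(u_{n+1})\gtrsim1$, while $L(z_{n+1})\le L(z_0)=O(A+M^4A^2)$. So the extrapolation at $n+1$ is rejected. If $\beta>0$, then $x_{n+2}=-1+O(\delta')$ and the term $\beta_{n+2}(x_{n+1}-x_n)$ gives $f(u_{n+2})\gtrsim1$. So that extrapolation is rejected as well. Thus (a) and (b) hold with the index $n+1$ and the opposite sign of $x$.

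The requirements on $M$ and $A$ are the same at all stages. Take $x_0$ in the intersection of the intervals. By \eqref{ydrop}, the successive values of $Y$ tend to zero, and the corresponding iterates approach $(1,0)$ and $(-1,0)$ alternately.
\end{proof}

\section{Application to specific parameter rules}\label{sec4}
\begin{corollary}
For algorithm \eqref{alg} under Assumption \ref{ass}, the following hold.

{\rm(i)} Constant parameters $\alpha,\beta\ge0$ guarantee convergence of the iterates for all K{\L} objectives if and only if $\alpha+\beta<1$. The same is true within the class of convex semialgebraic objectives with semialgebraic kernels.

{\rm(ii)} For the adaptive rule of \cite[Algorithm 2]{GZ}, the condition $\alpha_{\max}+\beta_{\max}<1$ cannot be replaced by $\alpha_{\max}+\beta_{\max}\le1$.

{\rm(iii)} For rule \eqref{fista}, and for $\alpha_k=k/(k+3)$, $\beta_k=0$, the K{\L} exponent $\theta$ guarantees convergence of the iterates if and only if $\theta>1/3$. This holds both within the class in {\rm(i)} and within the class of all K{\L} objectives with Euclidean kernels.

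{\rm(iv)} For $\alpha_k=\beta_k=\frac{k-1}{k+2}$, $k\ge1$, the iterates can fail to converge on a convex semialgebraic problem with Euclidean kernels.
\end{corollary}
\begin{proof}
(i) Sufficiency is \cite[Theorem 3.1]{GZ}. Necessity follows from Theorems \ref{th:circle} and \ref{th:super}, since semialgebraic functions are K{\L} functions.

(ii) After each acceptance, the adaptive rule multiplies both parameters by a factor $t>1$ and caps them at $\alpha_{\max},\beta_{\max}$. Start from positive values, with caps of sum one. If every extrapolation is accepted, the parameters follow a predetermined and eventually constant sequence, which is critical. The orbit that Theorem \ref{th:circle} gives for this sequence accepts every extrapolation. It is therefore an orbit of the adaptive algorithm.

(iii) By Remark \ref{rem:crit}, both rules are critical and $k\eps_k\to3$. Apply Theorem \ref{th:circle}, and Theorems \ref{th:pos} and \ref{th:sharp} with $\tau=1$.

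(iv) Apply Theorem \ref{th:super} with $\alpha=\beta=1$.
\end{proof}

\section{Conclusion}
The monotonicity test in TiBASAP controls the objective values for all extrapolation parameters, but it does not force the iterates to converge. For constant parameters, the bound $\alpha+\beta<1$ of Guo and Zhao is necessary even on convex semialgebraic problems. When $1-\alpha_k-\beta_k\asymp k^{-\tau}$ with $0<\tau\le1$ and \eqref{damp} holds, the bound can be traded for a K{\L} exponent above $\tau/(1+2\tau)$, and this threshold is exact. We have not determined whether convergence holds for almost every initial point, or whether constant parameters with $\alpha+\beta=1$ can fail with Euclidean kernels. The optimal K{\L} exponent for constant parameters with $\alpha+\beta\ge1$ is also not settled here.

\end{document}
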